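# MINIMAX REGRET SOLUTION OF AN OBSTACLE PROBLEM WITH INTERVAL COEFFICIENTS: EXACT DUALITY AND COMPLEXITY

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study a scalar obstacle problem whose diffusion coefficient and load may be any measurable functions between given bounds. We seek the feasible function whose energy exceeds the true minimum by as little as possible in the worst case. This minimax regret problem is shown to have an exact dual, built from the arithmetic and harmonic means of the coefficient bounds and an increasing family of loads. An ascent method for the dual converges to the global optimum and solves only ordinary obstacle problems. On a cube of fixed dimension with continuous piecewise linear data, its finite element form computes an ε-optimal solution and the optimal value within ε. The time is polynomial in the input length, 1/ε and a bound on the data and their Lipschitz constants. In contrast, if the intervals are attached to the nodes of the five-point scheme, then computing the optimal value to inverse polynomial accuracy is NP-hard.

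## 1. Introduction

Many contact and free boundary problems [15] have the form

$$\min_{v\in K}F(v;a,f):=\frac12\int_\Omega a|\nabla v|^2-\int_\Omega fv,\qquad K=\{v\in H^1_0(\Omega):v\le q\}.\tag{1}$$

We denote the minimizer by $u(a,f)$ and the minimum by $E(a,f)$. Often all that is known about the data is

$$\alpha(x)\le a(x)\le\beta(x),\qquad f_L(x)\le f(x)\le f_R(x).\tag{2}$$

A measurable pair $(a,f)$ satisfying (2) is called a *scenario*.

Wang [24] asks how to choose and compute one solution of such a problem, and observes that general interval methods ignore its elliptic structure. He discretizes (1) and ranks feasible vectors by the mid-point, width and right end-point of their energy intervals. His second test problem has independent intervals at all mesh nodes, and (2) is its continuous counterpart. These rankings do not tell how far the chosen function is from the true solution, or how well any choice could do. We therefore consider

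$$R^*=\min_{v\in K}R(v),\qquad R(v)=\sup_{(a,f)}\,[F(v;a,f)-E(a,f)],\tag{3}$$

where the supremum is over all scenarios. The *regret* $R(v)$ bounds half the squared error of $v$ in the energy norm of the true scenario. Without an obstacle it is exactly the worst-case value of that quantity.

Minimax regret for interval linear programs was studied in [12]. Evaluating the regret is strongly NP-hard there [2], and so is finding an optimal solution [14]. The standard general guarantee is the factor 2 achieved by the mid-point scenario [8, 13]. For elliptic problems with bounded uncertainty there are perturbation methods [3], two-sided estimates of the radius of the solution set [19], and worst-case estimates based on duality gaps [18]. We know of no earlier polynomial-time method for solving (3) to a prescribed accuracy. The difficulty is that even $R(v)$ is the supremum of a convex function over an infinite-dimensional box.

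In this work we prove the following.

- For measurable bounds on any bounded domain, (3) has an explicit dual with no gap. For an exact load, $R^*$ is the largest difference between the optimal energies for the arithmetic and harmonic means of $\alpha$ and $\beta$ (Theorem 4.2).
- If $\beta\le\kappa\alpha$, then $O(\kappa^3L^8)$ ordinary obstacle problems suffice for accuracy $O(\delta^2/L)$, where $\delta$ measures the interval widths (Theorem 4.1).
- On a cube of fixed dimension with continuous piecewise linear data, (3) is solvable within $\varepsilon$ in time polynomial in the input length, $1/\varepsilon$ and a bound on the data and their Lipschitz constants (Corollary 5.3).
- Unless P = NP, there is no such algorithm for the optimal value when the intervals are placed on the five-point scheme of [24] (Theorem 6.2).

Two classical ideas are used. The first is lamination, from optimal design [1, 7, 21]. The second is the lattice structure of submodular problems and the greedy bound along a chain [4, 17, 23], which is related to the lifting of scalar variational problems [22]. Recently, Mukherjee and Panda [20] used supermodularity and nested sets to find worst-case distributions in a robust problem for elliptic equations. We show that lamination removes the non-concavity in $a$ while preserving the lattice structure needed for $f$, also in the presence of the obstacle.

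Section 2 collects basic estimates, and Section 3 derives the dual problem. The method and its finite element form are analysed in Sections 4 and 5. Section 6 contains the hardness result, and Section 7 a test problem with a closed-form solution.

## 2. Preliminaries

Let $\Omega\subset\mathbb R^d$ be bounded and open. We assume that $\alpha,\beta\in L^\infty$, $\operatorname{ess\,inf}\alpha>0$, $\alpha\le\beta\le\kappa\alpha$ for a constant $\kappa$, and $f_L,f_R\in L^2$ with $g:=f_R-f_L\ge0$. The obstacle $q$ is measurable and may equal $+\infty$, and $K\ne\emptyset$.

We write $(\cdot,\cdot)$ and $\|\cdot\|_2$ for the inner product and norm of $L^2$, and $\vee,\wedge$ for the pointwise maximum and minimum. Put $\|v\|^2=\int\alpha|\nabla v|^2$, and let $\|\cdot\|_*$ be the dual norm. Since $v$ and $|v|$ have the same norm, $|f|\le g$ implies $\|f\|_*\le\|g\|_*$.

The solution $u=u(a,f)$ is characterized by the variational inequality $\int a\nabla u\cdot\nabla(w-u)\ge(f,w-u)$ for all $w\in K$. Hence

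$$F(w;a,f)-E(a,f)\ge\frac12\int a|\nabla(w-u)|^2\ge\frac12\|w-u\|^2,\qquad w\in K.\tag{4}$$

The first inequality is an equality if $q=+\infty$. The functional $R$ is finite, lower semicontinuous and strongly convex, so (3) has a unique solution $v^*$.

**Lemma 2.1.** *Let $(a,f)$ and $(a',f')$ be scenarios, $v=u(a,f)$, and $r=\|f'-f\|_*+\|(a'-a)\alpha^{-1/2}\nabla v\|_2$. Then*

$$\|u(a',f')-v\|\le r,\qquad E(a',f')\ge F(v;a',f')-r^2/2.$$

**Proof.** Put $e=u(a',f')-v$. Expanding $F$ and using the variational inequality for $v$ gives

$$E(a',f')-F(v;a',f')\ge-r\|e\|+\|e\|^2/2\ge-r^2/2.$$

By (4) the left-hand side is at most $-\|e\|^2/2$. Thus $\|e\|\le r$. ∎

Let $u_0=u(\alpha,f_L)$, and fix a positive number

$$\delta\ge\delta_0:=\|g\|_*+\|(\beta-\alpha)\alpha^{-1/2}\nabla u_0\|_2.$$

By Lemma 2.1, for the solution $u$ of any scenario,

$$\|u-u_0\|\le\delta,\qquad\|(\beta-\alpha)\alpha^{-1/2}\nabla u\|_2\le\kappa\delta,\qquad R^*\le R(u_0)\le\delta^2/2.\tag{5}$$

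**Definition 2.2.** Let $\Theta$ be the set of measurable functions $\theta:\Omega\to[0,1]$. The arithmetic and harmonic means of the bounds are

$$A(\theta)=(1-\theta)\alpha+\theta\beta,\qquad H(\theta)=\Big(\frac{1-\theta}{\alpha}+\frac\theta\beta\Big)^{-1}.$$

We have $\alpha\le H\le A\le\beta$, and differentiation in $\theta$ gives

$$H'=\frac{\beta-\alpha}{\alpha\beta}H^2,\qquad0\le H''\le\frac{2\kappa(\beta-\alpha)^2}{\alpha}.\tag{6}$$

Since $1/H$ is affine, $H(\theta)|\eta|^2$ is jointly convex in $(\theta,\eta)$.

## 3. The minimax regret interval obstacle problem

For $v\in K$ and $f_L\le f\le f_R$, define

$$G_v(f)=\sup_{\theta\in\Theta}\,[F(v;A(\theta),f)-E(H(\theta),f)].\tag{7}$$

The bracket is concave in $\theta$, although the bracket in (3) is convex in $a$.

**Theorem 3.1.** *For every $v\in K$, $R(v)=\sup_fG_v(f)$.*

**Proof.** Every admissible $a$ equals $A(\theta)$ for some $\theta$, and $E(H(\theta),f)\le E(a,f)$. This proves "$\le$". For the converse, fix $\theta$, $f$ and $w\in K$. We must show that

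$$R(v)\ge F(v;A(\theta),f)-F(w;H(\theta),f).\tag{8}$$

On each dyadic cube $Q\subset\Omega$ of side $2^{-j}$, let $\alpha_j,\beta_j,\theta_j,\eta_j$ be the averages of $\alpha,\beta,\theta,\nabla w$. Outside these cubes give them the values $\alpha,\beta,0,0$. Then $(\alpha_j,\beta_j,\theta_j)\to(\alpha,\beta,\theta)$ boundedly a.e., and $\eta_j\to\nabla w$ in $L^2$. Let $A_j,H_j$ be the corresponding means.

On $Q$ write $\eta_j=|\eta_j|e$ with $|e|=1$. Let $\chi$ be the 1-periodic indicator of $[0,\theta_j)$, and put $b=\alpha_j+(\beta_j-\alpha_j)\chi$. The function $H_j/b-1$ has mean zero, so it has a periodic primitive $Z\le0$. Define on $Q$

$$a_n=\alpha+(\beta-\alpha)\chi(ne\cdot x),\qquad b_n=b(ne\cdot x),$$
$$\zeta_n=|\eta_j|\max\{Z(ne\cdot x)/n,\,-\operatorname{dist}(x,\partial Q)\}.$$

Outside the cubes put $a_n=b_n=\alpha$ and $\zeta_n=0$. Since $\zeta_n\le0$, we have $w+\zeta_n\in K$, and so

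$$R(v)\ge F(v;a_n,f)-F(w+\zeta_n;a_n,f).$$

Moreover $|\nabla\zeta_n|\le\kappa|\eta_j|$. As $n\to\infty$, $\zeta_n\to0$ uniformly, and $\eta_j+\nabla\zeta_n=H_j\eta_j/b_n$ outside a set whose measure tends to zero. Therefore

$$\int b_n\big(|\nabla v|^2-|\eta_j+\nabla\zeta_n|^2\big)\longrightarrow\int\big(A_j|\nabla v|^2-H_j|\eta_j|^2\big).$$

We have $|a_n-b_n|\le|\alpha-\alpha_j|+|\beta-\beta_j|$, and the $|\eta_j|^2$ are uniformly integrable. So replacing $b_n$ by $a_n$ and $\eta_j+\nabla\zeta_n$ by $\nabla w+\nabla\zeta_n$ changes the left-hand side by $o(1)$ as $j\to\infty$, uniformly in $n$. Letting $n\to\infty$ and then $j\to\infty$ gives (8). ∎

Fix $v\in K$ and write $G=G_v$. Maximizing over $\theta$ pointwise, we obtain $G(f)=\sup_{w\in K}\Phi(w,f)$, where

$$\Phi(w,f)=\frac12\int\max_{0\le\theta\le1}\big(A(\theta)|\nabla v|^2-H(\theta)|\nabla w|^2\big)+(f,w-v).$$

We call $w\in K$ *$\gamma$-optimal for $f$* if $\Phi(w,f)\ge G(f)-\gamma$.

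**Lemma 3.2.** *The following hold for all admissible loads $f,f'$.*

(a) *If $w$ is $\gamma$-optimal for $f$, then $G(f')\ge G(f)+(f'-f,w-v)-\gamma$.*

(b) *$G(f)+G(f')\le G(f\wedge f')+G(f\vee f')$. If $f\le f'$ and $w,w'$ are $\gamma$- and $\gamma'$-optimal for $f,f'$, then $w\wedge w'$ and $w\vee w'$ are $(\gamma+\gamma')$-optimal for $f$ and $f'$ respectively.*

(c) *If $w$ is $\gamma$-optimal for $f$, then $\|w-u_0\|\le\delta+\sqrt{2\gamma}$.*

(d) *For $\theta\in\Theta$ and $w=u(H(\theta),f)$, put*

$$D=\tfrac12\big((\beta-\alpha)|\nabla v|^2-H'(\theta)|\nabla w|^2\big),\qquad\Gamma=\int(1_{\{D>0\}}-\theta)D.\tag{9}$$

*Then $G(f)\le F(v;A(\theta),f)-E(H(\theta),f)+\Gamma$. In particular, $w$ is $\Gamma$-optimal for $f$.*

**Proof.** Part (a) follows from $G(f')\ge\Phi(w,f')$.

At almost every point, the gradients of $w\wedge w'$ and $w\vee w'$ are those of $w$ and $w'$ in some order. Together with the rearrangement inequality for the load terms, this gives

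$$\Phi(w,f)+\Phi(w',f')\le\Phi(w\wedge w',f\wedge f')+\Phi(w\vee w',f\vee f').$$

Both statements in (b) follow.

For (c), choose a measurable pointwise maximizer $\theta$ in $\Phi(w,f)$. By (4),

$$\Phi(w,f)=F(v;A(\theta),f)-F(w;H(\theta),f)\le G(f)-\tfrac12\|w-u(H(\theta),f)\|^2.$$

Now use (5).

For (d), let $\theta'\in\Theta$ and $w'\in K$. Joint convexity and the variational inequality for $w$ give

$$F(w';H(\theta'),f)\ge E(H(\theta),f)+\frac12\int(\theta'-\theta)H'(\theta)|\nabla w|^2.$$

So the bracket in (7) at $\theta'$ exceeds its value at $\theta$ by at most $\int(\theta'-\theta)D\le\Gamma$. ∎

We next introduce the dual variables. Fix an integer $L\ge1$, and put $N=L^2$ and $M=N+L$. A bar, or the symbol $\operatorname{av}_k$, denotes the average over $k=0,\dots,M$.

**Definition 3.3.** A *chain* consists of a measurable function $\tau:\Omega\to\{0,\dots,N\}$ and functions $\theta_0,\dots,\theta_M\in\Theta$. Its loads are

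$$f_k=f_L+g\min\{1,(k-\tau)^+/L\},\qquad k=0,\dots,M.$$

Thus $f_L=f_0\le\dots\le f_M=f_R$. At the point $x$, the load rises in $L$ equal steps starting from the index $\tau(x)$.

**Dual problem.** Maximize over chains

$$\Psi=E(A(\bar\theta),\bar f)-\operatorname{av}_kE(H(\theta_k),f_k).$$

Since $F$ is affine in the data, Theorem 3.1 and (4) give, for every $v\in K$,

$$R(v)\ge\operatorname{av}_kG_v(f_k)\ge\Psi+\tfrac12\|v-u(A(\bar\theta),\bar f)\|^2.\tag{10}$$

In particular $\Psi\le R^*$. For the opposite bound, given $v,w_0,\dots,w_M\in K$, define

$$y=\frac gL\sum_{j=1}^{L}(w_{\tau+j}-v),\qquad z=\frac gL\sum_{j=0}^{L-1}(w_{\tau+j}-v),\qquad\Lambda=\int\max\{0,\,z1_{\{\tau>0\}},\,-y1_{\{\tau<N\}}\}.\tag{11}$$

Here $w_{\tau+j}$ is the function $x\mapsto w_{\tau(x)+j}(x)$. The next lemma shows that the loads of one chain control all admissible loads.

**Lemma 3.4.** *Let $v\in K$, let $w_k$ be $\gamma_k$-optimal for $f_k$, and put $\gamma=\sum_k\gamma_k$. Then*

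$$R(v)\le\operatorname{av}_kG_v(f_k)+\Lambda+2\gamma+\frac{10\delta}{L}\big(\|v-u_0\|+\delta+\sqrt{2\gamma}\big).$$

**Proof.** Any admissible load $f_L+\phi g$ is the average over $t\in(0,1)$ of the loads $f_L+g1_{\{\phi>t\}}$. As $\Phi$ is affine in $f$, it suffices to bound $G(f_L+g1_S)$ for measurable sets $S$.

Put $X_k=f_L+(f_k-f_L)1_S$ and $Y_k=f_k-(f_k-f_{k-1})1_S$. Then $X_k\vee Y_k=f_k$ and $X_k\wedge Y_k=X_{k-1}$. By Lemma 3.2(b) and (a),

$$G(X_k)-G(X_{k-1})\le G(f_k)-G(Y_k)\le\int_S(f_k-f_{k-1})(w_k-v)+\gamma_k.$$

Summing over $k$ and taking the supremum over $S$, we obtain

$$R(v)\le G(f_0)+\int y^++\gamma.\tag{12}$$

Lemma 3.2(a) also gives $G(f_k)\ge G(f_0)+\sum_{i<k}(f_{i+1}-f_i,w_i-v)-\gamma$. Averaging yields

$$\operatorname{av}_kG(f_k)\ge G(f_0)-\gamma+\int\frac gL\sum_{j=0}^{L-1}\frac{M-\tau-j}{M+1}(w_{\tau+j}-v).$$

Put $\lambda=1-\tau/N$ and $\omega=g\max_k|w_k-v|$. Then $|y-z|\le2\omega/L$, and

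$$\Big|\frac{M-\tau-j}{M+1}-\lambda\Big|=\frac{|N(L-j)-(N-\tau)(L+1)|}{N(M+1)}\le\frac{L+1}{M+1}\le\frac1L.$$

Therefore

$$\operatorname{av}_kG(f_k)\ge G(f_0)-\gamma+\int\lambda y-\frac3L\int\omega.\tag{13}$$

Where $y>0$, we have $y^+-\lambda y\le z1_{\{\tau>0\}}+2\omega/L$. Where $y\le0$, we have $y^+-\lambda y\le-y1_{\{\tau<N\}}$. Subtracting (13) from (12) gives

$$R(v)-\operatorname{av}_kG(f_k)\le\Lambda+2\gamma+\frac5L\int\omega.$$

By Lemma 3.2(b) and induction, $\max_kw_k$ is $\gamma$-optimal for $f_R$ and $\min_kw_k$ is $\gamma$-optimal for $f_L$. Since $\omega\le g|\max_kw_k-v|+g|\min_kw_k-v|$, Lemma 3.2(c) gives

$$\int\omega\le2\|g\|_*\big(\|v-u_0\|+\delta+\sqrt{2\gamma}\big).$$

As $\|g\|_*\le\delta$, the lemma follows. ∎

## 4. The ascent method for (3)

The method below increases $\Psi$ until the error terms in Lemma 3.4 are small. Step 2 is a conditional gradient step [9].

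**Algorithm.** Put $s=1/(2\kappa^3L(M+1))$, and start from $\tau=0$ and $\theta_0=\dots=\theta_M=0$.

1. Compute $v=u(A(\bar\theta),\bar f)$ and $w_k=u(H(\theta_k),f_k)$ for $k=0,\dots,M$. Form $D_k,\Gamma_k$ by (9) and $y,z,\Lambda$ by (11). Put $\Gamma=\sum_k\Gamma_k$.
2. If $\Gamma>\delta^2/L$, replace each $\theta_k$ by $(1-s)\theta_k+s1_{\{D_k>0\}}$ and return to Step 1.
3. If $\Lambda>\delta^2/L$, change $\tau$ where the maximum in (11) is positive. Decrease it by one where the second entry attains the maximum, and increase it by one otherwise. Return to Step 1.
4. Stop, and output $v$ and $\Psi$.

**Theorem 4.1.** *Under the assumptions of Section 2, the algorithm stops after at most $18\kappa^3L^6$ updates, and its output satisfies*

$$\Psi\le R^*\le R(v)\le\Psi+\frac{39\delta^2}{L},\qquad\|v-v^*\|^2\le\frac{78\delta^2}L.$$

**Proof.** Let primes mark the quantities after an update. We bound $E(A(\bar\theta'),\bar f')$ from below by Lemma 2.1, and $E(H(\theta_k'),f_k')$ from above by testing with $w_k$.

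In Step 2 we have $r\le s\kappa\delta$ in Lemma 2.1. By (5) and (6), the Taylor remainder in $F(w_k;H(\theta'_k),f_k)$ is at most $s^2\kappa^3\delta^2/2$. Since $M+1\le3L^2$,

$$\Psi'-\Psi\ge\frac{s\Gamma}{M+1}-s^2\kappa^3\delta^2\ge\frac{\delta^2}{4\kappa^3L^2(M+1)^2}\ge\frac{\delta^2}{36\kappa^3L^6}.$$

In Step 3, $\sum_k(f'_k-f_k)(w_k-v)$ equals $z$ where $\tau$ decreases and $-y$ where it increases. Also $|\bar f'-\bar f|\le g/(M+1)$. Hence

$$\Psi'-\Psi\ge\frac\Lambda{M+1}-\frac{\delta^2}{2(M+1)^2}\ge\frac{\delta^2}{2L(M+1)}\ge\frac{\delta^2}{36\kappa^3L^6}.$$

Initially $\Psi\ge0$, because $E(\alpha,\cdot)$ is concave. At all times $\Psi\le R^*\le\delta^2/2$. This bounds the number of updates.

On termination, $\Gamma,\Lambda\le\delta^2/L$. By Lemma 3.2(d), $w_k$ is $\Gamma_k$-optimal for $f_k$, and

$$\operatorname{av}_kG_v(f_k)\le\Psi+\Gamma/(M+1).\tag{14}$$

Lemma 3.4 and $\|v-u_0\|\le\delta$ now give $R(v)-\Psi\le(24+10\sqrt2)\delta^2/L$. The last estimate follows from (10) applied to $v^*$. ∎

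**Theorem 4.2.** *Under the assumptions of Section 2, $R^*$ is the supremum of $\Psi$ over all $L$ and all chains. Moreover, $v^*$ solves (1) for some scenario. If $f_L=f_R=f$, then*

$$R^*=\max_{\theta\in\Theta}\,[E(A(\theta),f)-E(H(\theta),f)].\tag{15}$$

*This maximization is concave, and $v^*=u(A(\theta),f)$ for every maximizer $\theta$.*

**Proof.** Let $L\to\infty$ in Theorem 4.1. Then $\Psi\to R^*$ and $v\to v^*$ strongly. Along a subsequence, $A(\bar\theta)$ converges weakly-* in $L^\infty$ and $\bar f$ converges weakly in $L^2$, and the limits form a scenario. The strong convergence of $v$ allows us to pass to the limit in its variational inequality.

Now let the load be exact, and denote the bracket in (15) by $\psi(\theta)$. Its first term is concave, and $E(H(\theta),f)$ is convex by joint convexity. Thus $\psi$ is concave and $\Psi\le\psi(\bar\theta)$, with equality when all $\theta_k$ coincide. Hence $\sup\psi=R^*$. By Lemma 2.1 and dominated convergence, $\psi$ is continuous on the closed, bounded, convex set $\Theta\subset L^2$. It therefore attains its maximum, and (10) identifies $v^*$. ∎

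We comment that the error in Theorem 4.1 is a relative one if the load is exact or $q=+\infty$. Indeed, taking $v=v^*$,

$$R^*\ge\Phi(v^*,f_L)=\frac12\int(\sqrt\beta-\sqrt\alpha)^2|\nabla v^*|^2,$$

and by (4) every solution of (1) lies within $\sqrt{2R^*}$ of $v^*$. So the second term of $\delta_0$ is at most $2\kappa\sqrt{2R^*}$. In both cases the first term equals $\|u(\alpha,f_R)-u_0\|\le2\sqrt{2R^*}$. Thus $\delta_0^2\le32\kappa^2R^*$, and the choice $\delta=\delta_0>0$ gives $R(v)\le(1+O(\kappa^2/L))R^*$.

## 5. The finite element form of the method

Let $\Omega=(0,1)^d$ carry the standard Kuhn triangulation of mesh size $h\le1/8$. Assume that $\alpha,\beta,f_L,f_R$ are Lipschitz. Assume also that either $q=+\infty$, or $q$ is continuous, piecewise linear on this mesh and non-negative on $\partial\Omega$. Let the integer $B\ge2$ bound $1/\alpha$ and the absolute values and Lipschitz constants of the finite data. Below, $C$ denotes constants bounded by a polynomial in $B$ that depends only on $d$.

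Let $K_h$ be the set of continuous piecewise linear functions in $K$, and let $I_h$ be nodal interpolation. The *discrete algorithm* is that of Section 4 with three changes:

- $\alpha,\beta,f_L,f_R$ are replaced on each simplex by their values at its barycentre;
- $K$ is replaced by $K_h$;
- $y$ and $z$ are replaced by their averages on each simplex.

The functions $\tau$ and $\theta_k$ then remain constant on simplices. Each obstacle problem is a linear complementarity problem (LCP) with a symmetric positive-definite $M$-matrix.

Since $I_h\min\{q,0\}\in K_h$, all continuous and discrete solutions have norm at most $C$. We take $\kappa=B^2$ and an integer $\delta\le C$ bounding both the continuous and the discrete $\delta_0$.

Write $E^h$ for the minimum over $K_h$ and $\Psi^h$ for the discrete dual objective. Define $G^h_v$ by (7) with $E^h$ and piecewise constant $\theta$, so that $G_v^h\le G_v$. The proofs of the update count, of (14) and of the second inequality in (10) use only the convexity of the feasible set. They therefore apply to these discrete quantities. The lattice property of Lemma 3.2(b) is not available in $K_h$, so we compare with the continuous problem by smoothing.

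Choose a rational $\ell\in[h^{2/3},2h^{2/3}]$, and put

$$\rho(x)=\prod_{i=1}^d\frac{35}{32\ell}\big(1-x_i^2/\ell^2\big)_+^3,\qquad\sigma(x)=\min\{\ell,\operatorname{dist}(x,\partial\Omega)\}.$$

Extend functions of $H^1_0(\Omega)$ by odd reflection in the faces of $\Omega$, and coefficients and $\theta$ by even reflection. Define

$$Pw=I_h(\rho*w-4dB\sigma).$$

In the next lemma, all quantities refer to the barycentric data.

**Lemma 5.1.** *Let $v\in K$ with $\|v\|\le C$. Then $Pv\in K_h$, $\|Pv\|\le C$, $\|Pv-v\|_2\le Ch^{1/3}$, and for every admissible $f$,*

$$G_{Pv}(f)\le G^h_v(f)+Ch^{1/3}.$$

**Proof.** The function $\rho*v$ vanishes on $\partial\Omega$. Each factor of $\rho$ is even and decreasing in $|x_i|$. Hence $\rho*v(x)=\int_\Omega k(x,x')v(x')\,dx'$, with a kernel $k\ge0$ supported in $|x-x'|\le\sqrt d\,\ell$. Its mass $m(x)$ satisfies $m\le\min\{1,3\sigma/\ell\}$, and $m=1$ where $\sigma=\ell$. For finite $q$ we have $q\ge-B\operatorname{dist}(\cdot,\partial\Omega)$, and so

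$$\rho*v-q\le-(1-m)q+mB\sqrt d\,\ell\le4dB\sigma.$$

Thus $Pv\in K_h$.

On each simplex, $|\nabla^2(\rho*v)|$ is bounded by $C/\ell$ times the root mean square of $\nabla v$ over a surrounding cube of side $4\ell$. Also, $\nabla I_h\sigma$ is bounded and vanishes outside a set of measure $C\ell$. The interpolation estimate gives

$$\|Pv-\rho*v\|\le C(h/\ell+\sqrt\ell)\le Ch^{1/3}.\tag{16}$$

Since $\|\rho*v\|\le C$ and $\|\rho*v-v\|_2\le C\ell$, the norm bounds follow.

Now let $\theta\in\Theta$ and $w=u(H(\theta),f)$. The bounds $\alpha,\beta$ vary by at most $C\ell$ on any translate of the support of $\rho$. Jensen's inequality and the symmetry of convolution therefore give

$$\int A(\theta)|\nabla(\rho*v)|^2\le\int A(\rho*\theta)|\nabla v|^2+C\ell.$$

Jensen's inequality for the jointly convex function $H(\theta)|\eta|^2$ gives

$$\int H(\rho*\theta)|\nabla(\rho*w)|^2\le\int H(\theta)|\nabla w|^2+C\ell.$$

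Let $\theta^h$ take the barycentric values of $\rho*\theta$, so that $|\theta^h-\rho*\theta|\le Ch/\ell$. Using (16) for $v$ and $w$, we obtain

$$F(Pv;A(\theta),f)\le F(v;A(\theta^h),f)+Ch^{1/3},$$
$$E^h(H(\theta^h),f)\le F(Pw;H(\theta^h),f)\le E(H(\theta),f)+Ch^{1/3}.$$

Combining these and taking the supremum over $\theta$ proves the lemma. ∎

**Theorem 5.2.** *Under the assumptions of this section, the discrete algorithm stops after at most $18\kappa^3L^6$ updates. Its output $v_h,\Psi^h$ satisfies*

$$\Psi^h-Ch^{1/3}\le R^*\le R(Pv_h)\le\Psi^h+C\big(L^{-1}+L^2h^{1/3}\big),$$

*where $R$ is the regret (3) over all measurable scenarios.*

**Proof.** Passing to barycentric data changes $R$ by at most $Ch$ on functions of norm at most $C$. These include $Pv_h$ and the minimizers for both sets of data. So we may work with the barycentric data throughout.

By the discrete form of (10) and Lemma 5.1,

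$$\Psi^h\le\operatorname{av}_kG^h_{Pv^*}(f_k)\le\operatorname{av}_kG_{Pv^*}(f_k)\le\operatorname{av}_kG^h_{v^*}(f_k)+Ch^{1/3}\le R^*+Ch^{1/3}.$$

For the upper bound, put $v=Pv_h$. Lemma 5.1 and the discrete form of (14) give

$$\operatorname{av}_kG_v(f_k)\le\Psi^h+\Gamma/(M+1)+Ch^{1/3}.\tag{17}$$

For this $v$, the computed function $w_k\in K_h$ is $\gamma_k$-optimal for $f_k$ in the continuous problem, where

$$\gamma_k=G_v(f_k)-\big[F(v;A(\theta_k),f_k)-E^h(H(\theta_k),f_k)\big]\ge0.$$

As $v\in K_h$, the brackets have average at least $\Psi^h$. By (17),

$$\gamma=\sum_k\gamma_k\le\delta^2/L+CL^2h^{1/3}.$$

In (11), replacing $v_h$ by $v$ changes $y$ and $z$ by at most $Ch^{1/3}$ in $L^1$. Averaging on simplices changes them by at most $CLh$, by the Poincaré inequality and $\|w_k\|\le C$. So the quantity $\Lambda$ for $v$ is at most $\delta^2/L+CLh^{1/3}$. Lemma 3.4 and (17) complete the proof. ∎

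**Corollary 5.3.** *Fix $d$. Let the finite data be continuous and piecewise linear on a Kuhn mesh, with rational nodal values, and satisfy the assumptions of this section. Given $\varepsilon\in(0,1)$, one can compute $v\in K$ and a rational number $\widehat R$ with*

$$R(v)\le R^*+\varepsilon,\qquad|\widehat R-R^*|\le\varepsilon$$

*in time polynomial in the input length, $B$ and $1/\varepsilon$.*

**Proof.** Take $L=\lceil C/\varepsilon\rceil$, and refine the input mesh until $CL^2h^{1/3}\le\varepsilon$, with $C$ large enough in Theorem 5.2. The number and the size of the LCPs are polynomial. After $i$ updates, the values of $\theta_k$ are integer multiples of $s^i$, so all LCPs have rational data of polynomial length. Each is solved exactly in polynomial time by the method of [6] for $M$-matrices. The nodal values of $Pv_h$ are obtained by integrating polynomials over rational polytopes in fixed dimension. ∎

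## 6. The five-point problem with interval coefficients

We now attach the intervals to the discretized problem, as in [24]. The notation of this section is independent of Sections 3–5. For functions $V$ on $\{0,\dots,n\}^2$ vanishing at the boundary nodes, let

$$F_n(V;a,f)=\sum_{x\in\{0,\dots,n-1\}^2}\Big[\frac{a_x}2\big((V_{x+e_1}-V_x)^2+(V_{x+e_2}-V_x)^2\big)-n^{-2}f_xV_x\Big],$$

where the $a_x\in[\alpha_x,\beta_x]$ vary independently. Let $R_n^*$ be the corresponding value of (3).

We first treat a spin problem. Encoding graphs by chains of spins is a familiar device for Ising models (cf. [5]), but here long-range interactions have to be controlled. For a finite set $X\subset\mathbb Z^2$, weights $c_x\in[1,2]$ and $s\in\{\pm1\}^X$, put

$$Q(s)=\sum_{\{x,x'\}\subset X,\ x\ne x'}c_xc_{x'}s_xs_{x'}\,k(x-x'),\qquad k(x)=\frac{x_2^2-x_1^2}{|x|^4}.$$

**Lemma 6.1.** *From a graph with $m$ vertices, $r$ edges and maximum cut size $\mu$, one can construct in polynomial time a set $X$ with coordinates $O(m^{10})$, rational weights and a rational $Q_0$ such that, for large $m$,*

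$$\max_sQ(s)=Q_0+m^{-12}(2\mu-r)+O(m^{-14}).$$

**Proof.** Put $D=m^2$ and $Y=m^8$. Vertex $i$ is represented by the row of points $(j,iD)$ with $-iY\le j\le(r+1+i)Y$. All weights are 1, with the following exceptions. If the $e$-th edge is $\{i,i'\}$, then $(eY,iD)$ and $(eY+1,i'D)$ have weight $1+\eta_e$, where $\eta_e=m^{-6}|i-i'|D\le m^{-3}$.

Write $s_{(j,iD)}=(-1)^j\sigma_i(j)$. A *wall* is a pair of neighbours in a row at which $\sigma_i$ differs. Let $W$ be the total number of walls. We expand $Q$ in the $\eta_e$ and treat four groups of terms.

*Unit weights within a row.* Let $S_l=\sum_j|\sigma_i(j)-\sigma_i(j+l)|$, summed over pairs in row $i$. The row contributes a constant minus $\sum_{l\ge1}(-1)^{l+1}S_l/l^2$. Using $S_l\le S_{l-1}+S_1$ for even $l$, we get

$$\sum_{l\ge1}(-1)^{l+1}\frac{S_l}{l^2}\ge S_1\Big(\frac12-\sum_{l=4,6,\dots}l^{-2}\Big)\ge\frac{S_1}4.$$

So this group equals an explicit constant if $W=0$, and is smaller by at least $W/2$ in general.

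*Unit weights in different rows.* Let $s_i$ be the spin sequence of row $i$, extended by zero. Let $\mathsf S$ be the shift and $\mathsf N=(1-\mathsf S)/2$. The polynomial $1-\mathsf N^{12}$ is divisible by $1+\mathsf S$, and $(1+\mathsf S)s_i$ vanishes except at the walls and the two ends. Hence

$$s_i=b_i+b_i'+\mathsf N^{12}s_i.$$

Here $b_i,b_i'$ are bounded, $\sum_i\|b_i\|_{\ell^1}=O(W)$, and $b'_i$ is supported within distance $O(1)$ of the ends.

By the *field* of a sequence we mean its convolution with $k$. At a point of another row, a bounded sequence has field $O(1/D)$. Summation by parts and $|\partial_1^{12}k(x)|=O(|x|^{-14})$ show that $\mathsf N^{12}s_i$ has field $O(D^{-13})$ there. The terms containing some $\mathsf N^{12}s_i$ therefore total $O(m^2m^{10}D^{-13})$. The remaining terms containing some $b_i$ total $O(Wm/D)$. Ends of different rows are at distance at least $Y$, so the rest is $O(m^2Y^{-2})$. This group is thus $O(W/m+m^{-14})$.

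*Terms linear in the $\eta_e$.* Each is $\eta_es_x$ times the unit-weight field of the other points at $x$. This field is $O(1)$, so the group is always $O(1/m)$. If $W=0$, the contribution of the row containing $x$ does not depend on $s$, and the other rows have field $O(mY^{-2})$ at $x$. So the group equals an explicit constant plus $O(W/m+m^{-14})$.

*Terms quadratic in the $\eta_e$.* Pairs from different edges give $O(m^{-2}Y^{-2})$ in total. The pair belonging to the edge $e=\{i,i'\}$ gives

$$-m^{-12}\sigma_i(eY)\,\sigma_{i'}(eY+1)\,(1+O(D^{-2})).$$

Let $Q_0$ be the sum of the two explicit constants. If $W\ge1$ and $m$ is large, then $Q\le Q_0-1/4$. If $W=0$, the constants $\sigma_i$ define a cut, of size $\nu$ say, and $Q=Q_0+m^{-12}(2\nu-r)+O(m^{-14})$. Every cut arises in this way. ∎

**Theorem 6.2.** *It is NP-hard to compute $R_n^*$ within $\varepsilon$, even if $1/\varepsilon$ and $\max|f_x|$ are polynomially bounded in $n$, all intervals lie in $[1/2,3/2]$, the load is exact and $q=+\infty$.*

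**Proof.** Maximum cut is NP-hard [11], and adding isolated vertices makes $m$ large. Take $X$ from Lemma 6.1, dilate it by an integer $T$, and translate it to within $n/4$ of the centre of the grid. At these nodes let $a_x=1+tc_xs_x$, with $s_x\in[-1,1]$ and $0<t\le1/4$. Elsewhere let $a_x=1$. Let $U_x=x_1$ at interior nodes and $U=0$ on the boundary. Choose $f$ so that $U$ is the solution for $a\equiv1$.

Let $\Pi$ be the orthogonal projection of edge functions onto discrete gradients of functions vanishing on the boundary. Let $p_s$ equal $c_xs_x$ on the edge $(x,x+e_1)$ for $x\in X$, and zero elsewhere. The solution $u_s$ satisfies $\Pi(a\nabla(u_s-U))=-t\Pi p_s$. In the Euclidean norm, therefore,

$$\nabla(u_s-U)=-t\Pi p_s+O(t^2|X|^{1/2}).$$

The regret of $V$ in scenario $s$ lies within a factor $1\pm2t$ of $\frac12|\nabla(V-u_s)|^2$. The set of vectors $\Pi p_s$ is centrally symmetric, so its smallest enclosing ball is centred at zero. By convexity, the radius of that ball is attained at a sign vector. Hence

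$$2t^{-2}R_n^*=\max_{s\in\{\pm1\}^X}|\Pi p_s|^2+O(t|X|).\tag{18}$$

The entry $\Pi_{xx'}$ for two horizontal edges is a mixed difference of the discrete Dirichlet Green function. By [10], the fundamental solution of the five-point Laplacian on $\mathbb Z^2$ has the expansion

$$-\frac1{2\pi}\log|x|+\text{const}+\varphi(x)+O(|x|^{-4}),$$

where $\varphi$ is smooth away from zero and homogeneous of degree $-2$. The Green function differs from it by a discrete harmonic function of $x$. The difference in $x'$ of this correction is $O(1/n)$ on the boundary, and hence everywhere. The interior difference estimate for harmonic functions [16, Section 6.3] makes its mixed difference $O(n^{-2})$. Thus, for distinct $x,x'\in X$,

$$\Pi_{xx'}=\frac{k(x-x')}{2\pi}+O(|x-x'|^{-4}+n^{-2}).$$

Substituting in (18), with $Q$ referring to the undilated set, gives

$$\pi T^2\Big(2t^{-2}R_n^*-\sum_{x\in X}c_x^2\Pi_{xx}\Big)=\max_sQ(s)+O\big(|X|^2(T^{-2}+T^2n^{-2})+tT^2|X|\big).$$

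The numbers $\Pi_{xx}$ are computable exactly in polynomial time. Choose $T$, $n$ and $1/t$, in this order, as large fixed powers of $m$, so that the error is $O(m^{-14})$. By Lemma 6.1, knowing $R_n^*$ within $\varepsilon=t^2T^{-2}m^{-14}$ then determines $\mu$. ∎

We comment that Theorem 6.2 concerns the optimal value on a prescribed mesh, and does not assert that the five-point values fail to converge. It is consistent with Corollary 5.3 because a prescribed mesh excludes the fine layers used in Theorem 3.1. In Section 5 those layers are accounted for by $H(\theta)$ before the problem is discretized.

## 7. A test problem with an exact solution

Let $\beta=\kappa\alpha$ with $\kappa>1$, let the load be exact, and let $q=0$ or $q=+\infty$. Assume $u_0\ne0$. Since $K$ is a cone, for every constant $c>0$ we have

$$u(c\alpha,f)=u_0/c,\qquad E(c\alpha,f)=-\|u_0\|^2/(2c).$$

For $\theta=1/(1+\sqrt\kappa)$ we have $A(\theta)=\sqrt{\alpha\beta}$. With $v=u(A(\theta),f)$, (6) and (9) give $D=0$. By Lemma 3.2(d) and (15),

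$$v^*=u(\sqrt{\alpha\beta},f),\qquad R^*=\tfrac12\big(1-\kappa^{-1/2}\big)^2\|u_0\|^2.$$

So the optimal coefficient is the geometric mean of the bounds.

For $v=u_0/c$ with $c\ge\sqrt\kappa$, the choice $\theta=0$ gives $D\le0$. Hence $R(u_0/c)=\frac12(1-1/c)^2\|u_0\|^2$. The non-degenerate weighted criteria of [24], applied to this problem, give functions $u_0/c$ with $c\ge(1+\kappa)/2>\sqrt\kappa$. None of them minimizes the regret. Minimizing the right end-point of the energy, for example, gives $c=\kappa$ and regret $(1+\kappa^{-1/2})^2R^*$, which is nearly $4R^*$ for narrow intervals.

## 8. Conclusions

We have shown that the minimax regret problem for a scalar obstacle problem with pointwise interval coefficient and load has an exact dual. An ascent method based on ordinary obstacle problems solves it globally, with two-sided bounds. On cubes of fixed dimension with continuous piecewise linear data, the method runs in time polynomial in the input length, the data bound $B$ and $1/\varepsilon$. Computing the value of the five-point interval problem to inverse polynomial accuracy is NP-hard. The exponents in our bounds are large and have not been optimized, and the method has not been tested numerically.
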